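# A Regularization-Independent $O(N\log(N/\varepsilon))$ Solver for Elliptic Optimal Control with Control or State Bounds on Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed control of a linear elliptic equation with Lipschitz coefficients on a convex polytope in two or three dimensions. The problem is discretized by mass-lumped linear elements on a quasi-uniform mesh with $N$ interior nodes. For arbitrary control bounds, regularization parameter $\alpha\ge0$ and $L^1$ weight $\beta\ge 0$, a deterministic algorithm finds a feasible control within a factor $1+\varepsilon$ of the optimal cost in $O(N\log(N/\varepsilon))$ operations of exact real arithmetic. The constant does not depend on $\alpha$, $\beta$, the bounds or the data. The same holds with state bounds in place of control bounds, for $0<\alpha\le1$ and $\beta=0$. For $\varepsilon\le1/N$ this is the order of the cost of a multigrid iteration for one linear Poisson problem. We obtain the same bound, for the energy error, for obstacle problems governed by a stiffness matrix on a quasi-uniform mesh or by a banded multilevel Toeplitz matrix with symbol comparable to $|\theta|^{2s}$.

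## 1. Introduction

Many discretized problems with pointwise constraints have the form
$$
\min_{v\in\mathbb R^N}F(v),\qquad F(v)=\tfrac12v^TAv-f^Tv+\sum_i g_i(v_i),\tag{1.1}
$$
where $A$ is symmetric positive definite and the $g_i$ are convex and piecewise quadratic. Our main instance is
$$
\min_{y,u}\ \tfrac12\|y-y_d\|^2_{L^2(\Omega)}+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2+\beta\|u\|_{L^1(\Omega)},\qquad \mathcal Ly=u+z\ \text{in }\Omega,\quad y=0\ \text{on }\partial\Omega,\tag{1.2}
$$
with $\mathcal L$ elliptic and with pointwise bounds on $u$ or on $y$.

Without bounds and with $\beta=0$, problem (1.2) leads to one saddle-point system, for which preconditioners robust in the mesh size $h$ and in $\alpha$ are known [17, 20]. Durastante and Furci [8] described the spectrum of this system through its Generalized Locally Toeplitz symbol. They used it in pursuit of a solver independent of $h$ and $\alpha$, and left bounded and sparse controls for future work. For those problems, preconditioners for the Newton systems are developed in [1, 11, 12, 18, 19]; the recent estimates of [11] still depend on $\alpha$. Moreover, even a perfect preconditioner does not bound the number of Newton steps.

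A similar difficulty arises for obstacle problems. The global rates proved for multilevel methods deteriorate under mesh refinement [2, 9, 15, 22]; see [16] for Schwarz methods in the fourth-order case. When $A$ is a graph Laplacian, Chen, Peng and Wang [5] give a randomized algorithm whose cost is linear up to polylogarithmic factors. The matrices coming from (1.2) are not graph Laplacians.

We prove that (1.1) can be solved to relative accuracy $\varepsilon$ with $O(N\log(N/\varepsilon))$ operations and $O(\log(N/\varepsilon))$ products with $A$ (Theorem 2). There are two hypotheses: $A$ is equivalent to a discrete Sobolev norm of positive order on a separated point set, and each $g_i$ has boundedly many pieces. Nothing is assumed about strict complementarity, the shape of the active set or the initial guess. For (1.2), with mass-lumped linear elements on a quasi-uniform mesh of a convex domain, the bound is uniform in $\alpha$. For control bounds this includes the bang-bang case $\alpha=0$ (Corollary 1). We know of no published bound of this order for these problems, or for the classical obstacle problem in three dimensions.

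The proof has two parts.

1. We replace $A$ by a quadratic form on a tree of size $O(N)$, losing only a constant factor and keeping the terms $g_i$ pointwise. Overlapping trees with copying and averaging maps were used in statistical estimation by Irving, Fieguth and Willsky [13]. Our estimates draw on multilevel norms [3] and auxiliary spaces [23]. Convexity is used with a partition of unity as in [22], and the outer iteration is a preconditioned proximal method as in [5].
2. We follow a central path on this tree. Lazy updating goes back to Karmarkar [14], and steering an inexact path by a potential appears in [6]. The closest work is that of Dong, Lee and Ye [7], whose randomized method maintains the path on an elimination tree with polylogarithmic overhead. Here each variable has its own tolerance and each tree node its own buffer, and halving the barrier parameter costs $O(N)$ operations on average.

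The result is a complexity theorem in exact arithmetic. Its constants are large, and we report no experiments.

Section 2 reduces (1.2) to (1.1), Section 3 builds the tree, and Section 4 analyzes the algorithm. Section 5 gives the applications and Section 6 lists what remains open.

## 2. From the Control Problem to a Quadratic Form with Pointwise Terms

Let $\Omega\subset[0,1]^d$, $d\in\{2,3\}$, be a convex polytope, and let
$$\mathcal Ly=-\operatorname{div}(\mathsf D\nabla y)+\mathbf c\cdot\nabla y+\mathsf r\,y.$$
We assume that $\mathsf D$ is symmetric, uniformly positive definite and Lipschitz, that $\mathbf c$ is Lipschitz, that $\mathsf r$ is bounded, and that the bilinear form $\mathfrak a$ of $\mathcal L$ is coercive on $H^1_0(\Omega)$.

We use continuous piecewise linear elements on a shape-regular, quasi-uniform simplicial mesh with $N$ interior vertices. Let $K$ be the matrix of $\mathfrak a$ and $M$ the lumped mass matrix, and write $\|v\|_B^2=v^TBv$. The discrete problem is to minimize
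$$
J=\tfrac12\|y-y_d\|_M^2+\tfrac\alpha2\|u\|_M^2+\beta\sum_iM_{ii}|u_i|\qquad\text{subject to}\qquad Ky=M(u+z)
$$
in one of two settings:

- **(C)** $u^-\le u\le u^+$, with $\alpha\ge0$ and $\beta\ge0$;
- **(S)** $y^-\le y\le y^+$, with $0<\alpha\le1$ and $\beta=0$.

The bounds may vary from node to node and may be infinite, provided the box is nonempty.

Fix an integer $n_*\ge5$. A convex function $g:\mathbb R\to\mathbb R\cup\{+\infty\}$ is *admissible* if its domain is a nonempty closed interval, on which it is continuous and consists of at most $n_*$ explicitly given polynomial pieces of degree at most two. With $g^*$ the convex conjugate, the dual objective of (1.1) is
$$F^\sharp(\lambda)=\tfrac12\|f-\lambda\|^2_{A^{-1}}+\sum_ig_i^*(\lambda_i),$$
and the duality gap is
$$
\Gamma(v,\lambda)=F(v)+F^\sharp(\lambda)=\tfrac12\|Av-f+\lambda\|_{A^{-1}}^2+\sum_i\big(g_i(v_i)+g_i^*(\lambda_i)-\lambda_iv_i\big).\tag{2.1}
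$$
It vanishes at the minimizer $v^*$ of $F$ and $\lambda^*=f-Av^*$. Hence $\Gamma$ is the sum of the primal and dual objective errors. Also, $F(v)-F(v^*)\ge\frac12\|v-v^*\|_A^2$.

In setting (C), put $\lambda=Mu$, $A=KM^{-1}K^T$ and $f=Ky_d-Mz$. Let $g_i^*$ be the control cost at node $i$, including its bounds, as a function of $\lambda_i$. Then $g_i$ is admissible and $J=F^\sharp(\lambda)$.

In setting (S), put $v=y$, $A=K^TM^{-1}K$ and $f=K^Tz$. Let $g_i(t)=M_{ii}(t-y_{d,i})^2/(2\alpha)$ on $[y_i^-,y_i^+]$. Then $J/\alpha$ and $F(v)$ differ by a constant.

## 3. Analysis of the resulting sequence of matrices

We address three questions.

- *Q1.* Which property do these matrices $A$ share with Toeplitz matrices whose symbol has an isolated zero?
- *Q2.* Can such an $A$ be replaced by a form that admits elimination in linear time, whatever the $g_i$ are?
- *Q3.* What does the whole nonsmooth problem then cost?

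This section answers the first two, and Section 4 the third.

### 3.1. Background and definitions

Fix $d\ge1$, a real $s>0$ and an integer $p\ge s$ with $p>d/2$. For $0<h\le1$ and $U\in H^p(\mathbb R^d)$ set
$$
\|U\|_*^2=\|U\|_{H^s}^2+h^{2(p-s)}|U|_{H^p}^2\asymp\int\Psi|\hat U|^2,\qquad\Psi(\zeta)=(1+|\zeta|)^{2s}+h^{2(p-s)}|\zeta|^{2p}.
$$

**Definition 1.** Let $X,X_0\subset[0,1]^d$ be disjoint finite sets. Suppose that distinct points of $X\cup X_0$ are at distance at least $h$, and that $N=|X|\asymp h^{-d}$. A symmetric matrix $A$ indexed by $X$ is *of order $2s$* if, for all $v\in\mathbb R^X$,
$$
v^TAv\asymp\min\{\|U\|_*^2:\ U=v\text{ on }X,\ U=0\text{ on }X_0\}.
$$

From now on the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,s,p,n_*$ and the constants in this definition. We count arithmetic operations, comparisons and square roots of real numbers. The constants of the definition and the numbers $8^s$ and $h^s$ are supplied to the algorithm.

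We need two elementary facts. The Sobolev embedding on disjoint balls of radius $h/2$ gives
$$
h^d\sum_{i\in X\cup X_0}|U(i)|^2\lesssim\|U\|_{L^2}^2+h^{2p}|U|^2_{H^p}.\tag{3.1}
$$
By placing scaled bump functions on the same balls, any values $(t_i)_{i\in X\cup X_0}$ are attained by a function $W$ with
$$
\|W\|_*^2\lesssim h^{d-2s}\sum_it_i^2.\tag{3.2}
$$
In particular, the spectrum of $A$ lies in a known interval $[\Lambda_-,\Lambda_+]$ with $\Lambda_-\asymp h^d$ and $\Lambda_+\asymp h^{d-2s}$.

**Proposition 1.**

(a) *Under the assumptions of Section 2, the matrices $K^TM^{-1}K$ and $KM^{-1}K^T$ are of order $4$.*

(b) *If $\mathbf c=0$ and $\mathsf r=0$, then $K$ is of order $2$. Here $\Omega$ need not be convex, and the uniformly positive definite coefficient $\mathsf D$ need only be bounded and measurable.*

(c) *Let $\mathfrak f$ be real and even with $\mathfrak f(\theta)\asymp|\theta|^{2s}$ on $[-\pi,\pi]^d$. Let $T_{\mathbf n}(\mathfrak f)$ be the $d$-level Toeplitz matrix of size $n^d$ that it generates. With $h=1/(3n)$, every principal submatrix of $h^{d-2s}T_{\mathbf n}(\mathfrak f)$ of size $N\asymp n^d$ is of order $2s$.*

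*In (a) and (b) the constants depend only on $\Omega$, $\mathcal L$ and the regularity of the mesh.*

*Proof.* In (a) and (b) take $p=2$. Let $X$ and $X_0$ be the interior and boundary vertices, and $h$ the least distance between vertices. Write $v_h$ for the finite element function with interior values $v$, and $I_h$ for nodal interpolation. We use the standard interpolation, inverse and duality estimates [4].

(a) Define the finite element function $\mathcal L_hv_h$ by $(\mathcal L_hv_h,\varphi)_{L^2}=\mathfrak a(v_h,\varphi)$ for all finite element test functions $\varphi$. Then $\|Kv\|_{M^{-1}}\asymp\|\mathcal L_hv_h\|_{L^2}$. If $U$ has the prescribed values, then $v_h=I_hU$ and
$$
|\mathfrak a(v_h,\varphi)|\le|(\mathcal LU,\varphi)_{L^2}|+|\mathfrak a(I_hU-U,\varphi)|\lesssim\|U\|_{H^2}\big(\|\varphi\|_{L^2}+h\|\varphi\|_{H^1}\big)\lesssim\|U\|_{H^2}\|\varphi\|_{L^2}.
$$
Conversely, let $U\in H_0^1(\Omega)$ solve $\mathcal LU=\mathcal L_hv_h$. Since $\Omega$ is convex, $\|U\|_{H^2}\lesssim\|\mathcal L_hv_h\|_{L^2}$, and the adjoint problem has the same regularity [10, Section 3.2]. As $v_h$ is the Galerkin approximation of $U$, we have $\|v_h-I_hU\|_{L^2}\lesssim h^2\|U\|_{H^2}$. Extend $U$ boundedly to $H^2(\mathbb R^d)$ and correct its nodal values by (3.2). This proves the claim for $K^TM^{-1}K$. The adjoint of $\mathcal L$ satisfies the same assumptions, which gives the other claim.

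(b) One inequality is $\|I_hU\|_{H^1}\lesssim\|U\|_{H^1}+h|U|_{H^2}$. For the other, extend $v_h$ by zero and mollify it at scale $h$. The result $U$ satisfies $\|U\|_*\lesssim\|v_h\|_{H^1}$. Since $\nabla v_h$ is piecewise constant, $h^{d-2}\sum_i|U(i)-v_h(i)|^2\lesssim|v_h|^2_{H^1}$. Now correct the nodal values by (3.2).

(c) Place $X$ in $h\mathbb Z^d\cap[\frac13,\frac23]^d$, and let $X_0$ be the rest of $h\mathbb Z^d\cap[0,1]^d$. Multiplication by a fixed smooth cutoff is bounded in $\|\cdot\|_*$. Up to constants we may therefore require $U=0$ on all of $h\mathbb Z^d\setminus X$. By Poisson summation and Cauchy–Schwarz, the minimum is then comparable to
$$
h^d\int_{[-\pi,\pi]^d}|\hat v(\theta)|^2\Big(\sum_{m\in\mathbb Z^d}\Psi\big((\theta+2\pi m)/h\big)^{-1}\Big)^{-1}d\theta\asymp h^{d-2s}\int_{[-\pi,\pi]^d}(h+|\theta|)^{2s}|\hat v|^2 .
$$
Since $|\hat v(\theta)|^2\le n^d|v|^2$, a ball whose radius is a small multiple of $h$ carries at most half of $\int|\hat v|^2$. So $h+|\theta|$ may be replaced by $|\theta|$. ∎

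### 3.2. A tree of overlapping cubes

**Cubes.** Set $\delta_k=8^kh$ and $R_k=(9^k+8^{k+1})h$, so that $R_k=9R_{k-1}-8\delta_{k-1}$. Let $k_0$ and $k_1$ be the least nonnegative integers with $9^{k_0}h\ge1$ and $\delta_{k_1}\ge1$. Then $k_0\le k_1\le2k_0$.

The root has height $k_1$. The nodes of heights $k_1,\dots,k_0$ form a chain, and each carries the cube $[0,R_{k_0}]^d$ and the function $\theta_\nu\equiv1$.

A node $\nu$ of height $1\le k\le k_0$ carries a cube $Q_\nu$ of side $R_k$. Cover each side by nine intervals of length $R_{k-1}$, consecutive ones overlapping by $\delta_{k-1}$. Their products are the cubes of the $9^d$ children $\nu'$ of $\nu$. Using a fixed piecewise polynomial $C^{p+1}$ transition across each overlap, and taking tensor products, we get functions $\theta_{\nu'}\ge0$ with
$$
\sum_{\nu'}\theta_{\nu'}=1\ \text{on }\mathbb R^d,\qquad\theta_{\nu'}=0\ \text{on }Q_\nu\setminus Q_{\nu'},\qquad|\partial^\iota\theta_{\nu'}|\lesssim\delta_{k-1}^{-|\iota|}\quad(|\iota|\le p+1).
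$$
Let $\nu^{(j)}$ be the $j$th ancestor of $\nu$, with $\nu^{(0)}=\nu$, and put $\Theta_\nu=\prod_j\theta_{\nu^{(j)}}$. At each height the $\Theta_\nu$ sum to one, and within $[0,1]^d$ each vanishes outside $Q_\nu$.

The *leaves*, of height $-1$, are the pairs $\ell=(\nu,i)$ where $\nu$ has height $0$, $i\in X\cup X_0$ and $\Theta_\ell:=\Theta_\nu(i)>0$. The parent of $\ell$ is $\nu$, and we say that $\ell$ lies *over* $i$. Every node has $O(1)$ children.

**Unknowns.** Let $B_{k,m}$, $m\in\mathbb Z^d$, be the tensor product B-splines of degree $p+1$ with knots $\delta_k\mathbb Z^d$. A node $\nu$ of height $k\ge0$ carries a vector $w_\nu$ of coefficients for those $B_{k,m}$ whose support meets $Q_\nu$. The spline spaces are nested. Hence refinement followed by restriction is a linear map $S_\nu$ that expresses the parent's spline on $Q_\nu$ in the basis of $\nu$. A leaf over $i$ carries a number $w_\ell$, and $S_\ell$ evaluates the parent's spline at $i$.

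As coordinates we use the increments
$$\xi_\nu=w_\nu-S_\nu w_{\nu^{(1)}},\qquad \xi_{\rm root}=w_{\rm root}.$$
Write $Z\xi$ for the vector of the $w_\ell$ with $\ell$ over $X$, and define the average
$$(\Pi\xi)_i=\sum_{\ell\text{ over }i}\Theta_\ell w_\ell\qquad(i\in X).$$

With $k'=\min(k,k_0)$, there are $n_k\lesssim N9^{-dk'}$ nodes of height $k$. Such a node and its parent carry at most $D_k\asymp(9/8)^{dk'}$ unknowns. Since $(9/8)^3<9^{1/4}$ and $k_1\le2k_0$,
$$
\sum_k(k+2)^2D_k^3\,n_k^{1/4}\lesssim N^{1/4},\qquad\text{and hence}\qquad\sum_kD_k^3\,n_k\lesssim N.\tag{3.3}
$$

**Energy.** For $\nu$ of height $k\ge0$ put
$$
\omega_{\nu,m}=\prod_j\big(\theta_{\nu^{(j)}}(\delta_km)+2^{-j}\big),\qquad E_k=\delta_k^{d-2s}\sum_{\nu\text{ of height }k}\ \sum_m\omega_{\nu,m}\,\xi_{\nu,m}^2 .
$$
For a constant $C_T$, define the positive definite matrix $T$ by
$$
\|\xi\|_T^2=C_T\Big(\sum_{k\ge0}E_k+h^{d-2s}\sum_\ell\Theta_\ell\xi_\ell^2+h^{d-2s}\sum_{\ell\text{ over }X_0}\Theta_\ell w_\ell^2\Big).
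$$
In the variables $w$, this form couples a node only with its parent and children.

The construction takes $O(N\log N)$ operations. Indeed, distributing the points among the cubes costs $O(N)$ per height, and each of the $O(N)$ weights has $O(\log N)$ factors. It does not depend on $f$ or on the $g_i$.

**Theorem 1.** *Let $A$ be of order $2s$. There are constants $C_T$ and $\kappa\ge1$ such that:*

(i) $\|\Pi\xi\|_A\le\|\xi\|_T$ *for all $\xi$;*

(ii) *for each $v\in\mathbb R^X$ there is $\xi^v$ with $(Z\xi^v)_\ell=v_i$ for every leaf $\ell$ over $i\in X$, and $\|\xi^v\|_T^2\le\kappa\|v\|_A^2$;*

(iii) $h^d\sum_\ell\Theta_\ell w_\ell^2\lesssim\|\xi\|_T^2$ *for all $\xi$.*

*Proof.* We argue with $C_T=1$ and rescale at the end.

*The weights.* Fix $k$ and $m$. Summing over children, one height at a time, gives
$$
\sum_{\nu\text{ of height }k}\omega_{\nu,m}\le\prod_{j\ge0}(1+9^d2^{-j})\lesssim1.\tag{3.4}
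$$
For $x\in\operatorname{supp}B_{k,m}$ let $[\varphi]=\sum_{|\iota|\le p+1}\delta_k^{|\iota|}|\partial^\iota\varphi(x)|/\iota!$. By the Leibniz rule this quantity is submultiplicative. The function $\theta_{\nu^{(j)}}$ varies at scale $8^j\delta_k$, so
$$[\theta_{\nu^{(j)}}]\le\theta_{\nu^{(j)}}(\delta_km)+C8^{-j}\le(1+C4^{-j})\big(\theta_{\nu^{(j)}}(\delta_km)+2^{-j}\big).$$
Taking the product over $j$, we obtain
$$
|\partial^\iota\Theta_\nu|\lesssim\delta_k^{-|\iota|}\,\omega_{\nu,m}\quad\text{on }\operatorname{supp}B_{k,m},\qquad|\iota|\le p+1.\tag{3.5}
$$

*(i).* Let $Y_\nu=\sum_m\xi_{\nu,m}B_{k,m}$, and let $U_k=\sum_\nu\Theta_\nu Y_\nu$, summed over height $k$. Boundedly many $B_{k,m}$ are nonzero at any point. Thus (3.4), (3.5) and Cauchy–Schwarz give $\|\partial^\iota U_k\|_{L^2}^2\lesssim\delta_k^{2s-2|\iota|}E_k$ for $|\iota|\le p+1$. Equivalently,
$$\int\Psi_k|\hat U_k|^2\lesssim E_k,\qquad\Psi_k(\zeta)=\delta_k^{-2s}(1+\delta_k|\zeta|)^{2p+2}.$$
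Summing geometric series, $\sum_k\Psi_k^{-1}$ is $O((1+|\zeta|)^{-2s})$ for $|\zeta|\le1/h$, and is $O(h^{2s}(h|\zeta|)^{-2p-2})$ for $|\zeta|>1/h$. In both cases it is $O(\Psi^{-1})$. Cauchy–Schwarz at each frequency gives $\|\sum_kU_k\|_*^2\lesssim\sum_kE_k$.

For a leaf over $i$, the value $w_\ell$ is $\xi_\ell$ plus the sum of $Y_\nu(i)$ over its proper ancestors $\nu$. The weights $\Theta_\ell$ of the leaves over $i$ below $\nu$ sum to $\Theta_\nu(i)$. Therefore
$$\sum_{\ell\text{ over }i}\Theta_\ell w_\ell=\sum_kU_k(i)+\sum_{\ell\text{ over }i}\Theta_\ell\xi_\ell .$$
Apply (3.2) with $t_i=\sum_\ell\Theta_\ell\xi_\ell$ on $X$ and $t_i=\sum_\ell\Theta_\ell(\xi_\ell-w_\ell)$ on $X_0$, where the sums run over the leaves over $i$. Then $U=W+\sum_kU_k$ equals $\Pi\xi$ on $X$ and vanishes on $X_0$. Jensen's inequality gives $\|U\|_*\lesssim\|\xi\|_T$, and Definition 1 gives (i) after rescaling.

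*(ii).* Let $U$ attain the minimum in Definition 1, and let $P_k$ be the $L^2$ projection onto the closed span of the $B_{k,m}$. We use two standard spline estimates [21]:
$$
\Big\|\sum_mt_mB_{k,m}\Big\|_{L^2}^2\asymp\delta_k^d\sum_mt_m^2,\qquad|U-P_kU|_{H^j}\lesssim\delta_k^{l-j}|U|_{H^l}\quad(0\le j\le l\le p+1).
$$
Splitting $U$ at frequency $1/\delta_k$ gives $\|U-P_kU\|_{L^2}^2\lesssim\int\min(1,\delta_k|\zeta|)^{2p+2}|\hat U|^2$. Put $V_{k_1}=P_{k_1}U$, and $V_k=P_kU-P_{k+1}U$ for $k<k_1$. Since $0<s<p+1$, summation yields $\sum_k\delta_k^{-2s}\|V_k\|_{L^2}^2\lesssim\|U\|^2_{H^s}$.

For every $\nu$ of height $k$, let $\xi_{\nu,m}$ be the $m$th coefficient of $V_k$. By (3.4), $\sum_kE_k\lesssim\|U\|^2_{H^s}$. Each node of height $0$ now represents $P_0U$ on its cube. For $\ell$ over $i$ put $\xi_\ell=(U-P_0U)(i)$, so that $w_\ell=U(i)$. The last term of $T$ vanishes. By (3.1) the middle term is $O(h^{2(p-s)}|U|_{H^p}^2)$. This proves (ii).

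*(iii).* The support of $B_{k,m}$ contains $O((\delta_k/h)^d)$ points of $X\cup X_0$. So (3.5) gives $h^d\sum_i\sum_\nu\Theta_\nu(i)Y_\nu(i)^2\lesssim\delta_k^{2s}E_k$ at height $k$. Apply the triangle inequality over the heights, including the leaves, and use $\sum_k\delta_k^s\lesssim1$. ∎

**Remark 1.** By (3.3), a linear system with $T$ plus nonnegative diagonal leaf terms can be solved in $O(N)$ operations. A short-step interior point method would need about $\sqrt N$ such solves per digit. The next section avoids this factor by visiting small cubes much less often than large ones.

## 4. A solution strategy with linear cost per digit

### 4.1. The optimality system on the tree

A *hinge* is a function
$$H(t)=\max_{0\le\pi\le c}\big\{\pi(t-a)-\tfrac12\gamma\pi^2\big\},\qquad a\in\mathbb R,\quad 0<c<\infty,\quad\gamma\ge0.$$
Its derivative rises from $0$ to $c$, linearly if $\gamma>0$ and by a jump if $\gamma=0$. Positive multiples of hinges are hinges. An admissible function that is $L$-Lipschitz on $\mathbb R$ is an affine function of slope at most $L$ in modulus, plus $O(1)$ hinges with $\sum c\le2L$.

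In this subsection and the next, each $g_i$ is a sum of $O(1)$ hinges. To each leaf $\ell$ over $i\in X$ we attach the hinges $e$ of $\Theta_\ell g_i$. Each hinge has two *pairs* of positive unknowns, $(\pi_{e1},\sigma_{e1})$ and $(\pi_{e2},\sigma_{e2})$. We index all $O(N)$ pairs by $j$.

Given $v\in\mathbb R^X$ and a load $b$ on the leaves over $X$, consider the linear equations
$$
\begin{gathered}
\pi_{e1}+\pi_{e2}=c_e,\qquad v_i+w_\ell-a_e-\gamma_e\pi_{e1}=\sigma_{e2}-\sigma_{e1},\\
T\xi+Z^T(b+q)=0,\qquad q_\ell=\sum_{e\text{ at }\ell}\pi_{e1}.
\end{gathered}\tag{4.1}
$$
By concavity in $\pi$, a solution with positive pairs satisfies
$$
0\le H_e(v_i+w_\ell)-\big\{\pi_{e1}(v_i+w_\ell-a_e)-\tfrac12\gamma_e\pi_{e1}^2\big\}\le\pi_{e1}\sigma_{e1}+\pi_{e2}\sigma_{e2}.\tag{4.2}
$$
For $\mu>0$ define the *deviation* and the *margin* of a pair by
$$\chi_j=\pi_j\sigma_j/\mu-1,\qquad\rho_j=1-4\chi_j^2.$$

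**Lemma 1.** *For $v_i+w_\ell=0$ and any $\mu>0$, positive pairs that satisfy the first line of (4.1) and have margins at least $3/4$ can be found in $O(1)$ operations.*

*Proof.* Drop the index $e$. Exchanging the two pairs replaces $-a$ by $a+\gamma c$, so we may assume $-a\le\gamma c/2$. The unique solution with both products equal to $\mu$ then has $\pi_1^*\le c/2$ and $\sigma_2^*\in[\mu/c,2\mu/c]$.

Try the values $\sigma_2=(1+l/10)\mu/c$ for $l=0,\dots,10$. For each, solve $\mu/\pi_1-\gamma\pi_1=\sigma_2+a$ for $\pi_1>0$, and put $\sigma_1=\mu/\pi_1$ and $\pi_2=c-\pi_1$. One trial has $0\le\sigma_2-\sigma_2^*\le\mu/(10c)$. For this trial $0\le1/\pi_1-1/\pi_1^*\le1/(10c)$, so $0\le\pi_1^*-\pi_1\le c/40$. Hence $1\le\pi_2\sigma_2/\mu\le1.1\cdot1.05<5/4$. ∎

### 4.2. Following the path with buffers

Let $v(t)$, $b(t)$ and $\mu(t)>0$ be continuous, and affine between consecutive integers. Their slopes need only be revealed at the start of each unit interval. Assume
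$$
|\dot\mu|\le\mu,\qquad\|\dot v\|_A^2+\|Z^T\dot b\|^2_{T^{-1}}\le C_0N\mu.\tag{4.3}
$$
At an initial integer time $t_0$ we are given a solution of (4.1) with positive pairs and margins at least $3/4$.

**The path.** Each pair stores *frozen* values $\bar\pi_j,\bar\sigma_j,\bar\chi_j,\bar\rho_j$. These are its true values at the last time $\bar t_j$ at which its leaf was visited. The path is continuous and piecewise affine. Its velocity solves the differentiated equations (4.1) together with the feedback law
$$
\frac{\dot\pi_j}{\bar\pi_j}+\frac{\dot\sigma_j}{\bar\sigma_j}=-\frac{\bar\chi_j}{\bar\rho_j}.\tag{4.4}
$$
Thus (4.1) holds exactly at all times.

Eliminating the pairs of a hinge expresses $\dot\pi_{e1}$ as an affine function of $\dot w_\ell$, with positive slope $(\gamma_e+\bar\sigma_{e1}/\bar\pi_{e1}+\bar\sigma_{e2}/\bar\pi_{e2})^{-1}$. So $\dot\xi$ is the unique minimizer of $\frac12\|\dot\xi\|_T^2$ plus a convex quadratic in each $\dot w_\ell$.

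**Tables.** Eliminate the variables $\dot w_\nu$ from the leaves upwards. Suppose the frozen values below $\nu$ stay fixed during a time $\Delta t$ within a unit interval, in which the parent's vector changes by $\Delta w$. All increments in the subtree of $\nu$ are then linear functions of $(\Delta w,\Delta t)$, determined by the data in that subtree.

The *table* of $\nu$ stores three objects:

- the quadratic function of the parent's velocity that remains after eliminating the subtree;
- the linear map $\Delta w_\nu=G_\nu(\Delta w,\Delta t)$;
- the matrix of the seminorm
$$
|(\Delta w,\Delta t)|_\nu^2=\sum_{j\text{ below }\nu}\frac{(\Delta\pi_j/\bar\pi_j)^2+(\Delta\sigma_j/\bar\sigma_j)^2+(\Delta t)^2}{\bar\rho_j^2}.
$$

The root has no argument $\Delta w$. For an internal node, the squared seminorm is the sum of those of its children, evaluated at $(G_\nu(\Delta w,\Delta t),\Delta t)$. A table at height $k$ is therefore computed from the children's tables in $O(D_k^3)$ operations.

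**The algorithm.** Each node has a *buffer* $(\Delta w,\Delta t)$, initially zero. Put $\eta_k=1/(200(k+2)^2)$, so that $\sum_{k\ge-1}\eta_k<1/100$. To *visit* a node $\nu$ of height $k$:

1. If $\nu$ is a leaf, use its buffer to update $w_\nu$ and its frozen values. Otherwise add $(G_\nu(\Delta w,\Delta t),\Delta t)$ to the buffer of every child. Then empty the buffer of $\nu$.
2. Visit each child whose buffer has seminorm at least $\eta_{k-1}$.
3. Recompute the table of $\nu$.

Time accumulates in the buffer of the root. When the seminorm of that buffer reaches $\eta_{k_1}$, we visit the root. At integer times we visit all nodes regardless of thresholds, read the new slopes, and recompute all tables.

**Lemma 2.** *At all times and for every pair,*
$$
|\pi_j/\bar\pi_j-1|,\quad|\sigma_j/\bar\sigma_j-1|,\quad t-\bar t_j\ \le\ \bar\rho_j/100.
$$
*Consequently $|\chi_j-\bar\chi_j|\le\bar\rho_j/20$ and $|\rho_j-\bar\rho_j|\le\bar\rho_j/4$. The pairs stay positive, and $\mu/2<\pi_j\sigma_j<3\mu/2$.*

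*Proof.* A node is visited only during a visit to each of its ancestors, after their buffers have been emptied. Frozen values below $\nu$ therefore change only while the buffer of $\nu$ is empty. By linearity, the difference between the true and frozen values of $(\pi_j,\sigma_j,t)$ is the sum of the effects of the buffers on the path from its leaf to the root. In particular, a visited leaf receives its true values.

Between visits, each buffer of height $k$ has seminorm at most $\eta_k$. This gives the first claim. Together with $|\dot\mu|\le\mu$, it shows that $(1+\chi_j)/(1+\bar\chi_j)$ differs from $1$ by at most $0.031\bar\rho_j$. As $|\bar\chi_j|<1/2$, the bounds on $\chi_j$ and $\rho_j$ follow. Hence $\rho_j>0$, and the argument continues by induction over the visits. ∎

A pair with a small margin is tracked more accurately and pushed back more strongly. The next lemma shows that this extra effort is small in total. Put
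$$u_j=\big(1+(\dot\pi_j/\bar\pi_j)^2+(\dot\sigma_j/\bar\sigma_j)^2\big)^{1/2}.$$
Constants may now depend on $C_0$.

**Lemma 3.** *For every time $t_1$ reached by the algorithm,*
$$\int_{t_0}^{t_1}\sum_j(u_j/\bar\rho_j)^{4/3}\,dt\lesssim N(1+t_1-t_0).$$

*Proof.* Differentiate (4.1) and use Theorem 1(ii) for $\dot v$. This gives
$$
\sum_j\dot\pi_j\dot\sigma_j=\sum_e\dot\pi_{e1}(\gamma_e\dot\pi_{e1}-\dot v_i-\dot w_\ell)\ge-\dot q^TZ(\dot\xi+\xi^{\dot v})=(T\dot\xi+Z^T\dot b)^T(\dot\xi+\xi^{\dot v}).
$$
The right side is at least $-\frac14\|T^{-1}Z^T\dot b-\xi^{\dot v}\|_T^2$, which is at least $-CN\mu$ by (4.3). Now square (4.4), multiply by $\bar\pi_j\bar\sigma_j\asymp\mu$, and sum. We obtain
$$
\sum_ju_j^2\lesssim N+\sum_j\bar\rho_j^{-2}.\tag{4.5}
$$

Fix a pair and drop its index. By (4.4) and Lemma 2,
$$
\dot\chi=(1+\chi)\Big(\frac{\dot\pi}\pi+\frac{\dot\sigma}\sigma-\frac{\dot\mu}\mu\Big)=(1+\chi)\Big(-\frac{\bar\chi}{\bar\rho}+O(\bar\rho u)+O(1)\Big).
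$$
If $\bar\rho\le1/2$, then $\bar\chi^2\ge1/8$, and Lemma 2 gives $\chi\bar\chi\ge1/10$. If $\bar\rho>1/2$, the feedback term is bounded. In both cases
$$
\frac{d}{dt}\rho^{-2}=\frac{16\chi\dot\chi}{\rho^3}\le-\tfrac25\bar\rho^{-4}+C\big(1+\bar\rho^{-3}+\bar\rho^{-2}u\big)\le-\tfrac15\bar\rho^{-4}+C'u^2,
$$
where the last step uses Young's inequality and $u\ge1$.

Sum over the pairs, insert (4.5), and absorb the terms $\bar\rho_j^{-2}$ by Young's inequality:
$$\frac d{dt}\sum_j\rho_j^{-2}\le-\tfrac1{10}\sum_j\bar\rho_j^{-4}+CN.$$
The sum on the left is continuous in time, positive, and initially $O(N)$. So the time integral of $\sum_j\bar\rho_j^{-4}$ is $O(N(1+t_1-t_0))$. By (4.5) the same holds for $\sum_ju_j^2$. Finally, $(u/\bar\rho)^{4/3}\le\frac23u^2+\frac13\bar\rho^{-4}$. ∎

**Proposition 2.** *Under (4.3), the algorithm traverses $\tau\ge1$ unit intervals in $O(N\tau)$ operations. At each integer time it returns the leaf values and pairs of a solution of (4.1), with positive pairs and $\pi_j\sigma_j<3\mu/2$.*

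*Proof.* The work at integer times is $O(N\tau)$ by (3.3). Consider any other visit to a node $\nu$ of height $k$. Its buffer holds the whole increment since the previous visit, and the frozen values below $\nu$ were constant in that interval. Therefore, integrating over that interval,
$$\eta_k\le\int\Big(\sum_{j\text{ below }\nu}(u_j/\bar\rho_j)^2\Big)^{1/2}dt.$$
The $\ell^2$ norm is at most the $\ell^{4/3}$ norm. Apply Hölder's inequality over the $n_k$ nodes and over time, and then Lemma 3. The number of such visits at height $k$ is at most
$$
\eta_k^{-1}(n_k\tau)^{1/4}\Big(\int\sum_j(u_j/\bar\rho_j)^{4/3}dt\Big)^{3/4}\lesssim(k+2)^2n_k^{1/4}N^{3/4}\tau .
$$
This bound applies to every finite initial part of the run, so the visit times cannot accumulate. A visit costs $O(D_k^3)$ apart from its recursive calls. Summing with (3.3) gives $O(N\tau)$. The second assertion is Lemma 2. ∎

### 4.3. The outer iteration

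We can now answer *Q3*.

**Theorem 2.** *Let $A$ be of order $2s$, let the $g_i$ be admissible, and let $0<\varepsilon\le1/2$. There are deterministic algorithms with the following guarantees.*

(a) *Suppose each $g_i$ is $L_i$-Lipschitz on $\mathbb R$, and a positive number $\Delta\ge\|f\|_{A^{-1}}^2+h^{-d}\sum_iL_i^2$ is given. Once the tree is built, vectors $v,\lambda$ with $\Gamma(v,\lambda)\le\varepsilon\Delta$ are found with $O(N\log(1/\varepsilon))$ operations and $O(\log(1/\varepsilon))$ products with $A$.*

(b) *For arbitrary admissible $g_i$ and any $v^0\in\mathbb R^X$, vectors $v,\lambda$ with $\lambda_i\in\partial g_i(v_i)$ for all $i$ and*
$$\|v-v^*\|_A\le\|Av-f+\lambda\|_{A^{-1}}\le\varepsilon\|v^0-v^*\|_A$$
*are found with $O(N\log(N/\varepsilon))$ operations, including the construction of the tree, and $O(\log(N/\varepsilon))$ products with $A$.*

*The constants do not depend on $f$ or on the coefficients and breakpoints of the $g_i$.*

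*Proof of (a).* Move the linear parts of the $g_i$ into $f$ and drop their constants. This only translates $\lambda$ in (2.1). Now each $g_i$ is a $2L_i$-Lipschitz sum of hinges. Since $\Lambda_-\asymp h^d$, we still have $\|f\|_{A^{-1}}^2\lesssim\Delta$. Put
$$\vartheta=1-\frac1{2\kappa},\qquad\mu_n=\vartheta^n\Delta/N .$$

*Start.* At time $-1$ take $v=0$, $\xi=0$, $\mu=\mu_0$ and the pairs of Lemma 1. The load $b=-q$ makes (4.1) hold. On $[-1,0]$ keep $v$ and $\mu$ fixed, and move the load linearly to $b_\ell=-\Theta_\ell f_i$. The initial forces satisfy $0\le q_\ell\le2\Theta_\ell L_i$. So Cauchy–Schwarz and Theorem 1(i), (iii) give $|\dot b^TZ\xi'|\lesssim\Delta^{1/2}\|\xi'\|_T$ for every $\xi'$. This is (4.3).

*Iteration.* Let $v^0=0$. At an integer time $n\ge0$ the data are $v^n$, $\mu_n$ and $b_\ell=\Theta_\ell r^n_i$, where $r^n=Av^n-f$. Let $\xi^n$ be the point of the path at that time, and set
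$$v^{n+1}=v^n+\Pi\xi^n.$$
On $[n,n+1]$ interpolate the data linearly.

*Convergence.* Write $F_0(v)=\frac12v^TAv-f^Tv$ and $\mathcal E_n=F(v^n)-F(v^*)$, and consider
$$
\Phi(\xi)=F_0(v^n)+(r^n)^T\Pi\xi+\tfrac12\|\xi\|_T^2+\sum_{i\in X}\ \sum_{\ell\text{ over }i}\Theta_\ell\,g_i(v_i^n+w_\ell).
$$
Theorem 1(i) and Jensen's inequality give $F(v^n+\Pi\xi)\le\Phi(\xi)$ for all $\xi$. Let $v'=v^*-v^n$ and $0\le t\le1$. Theorem 1(ii) and the strong convexity of $F$ give
$$
\Phi(t\xi^{v'})\le F(v^n+tv')+\tfrac12(\kappa-1)t^2\|v'\|_A^2\le F(v^n)-t\mathcal E_n+\tfrac12t(\kappa t-1)\|v'\|_A^2 .
$$
Taking $t=1/\kappa$ yields $\min\Phi\le F(v^n)-\mathcal E_n/\kappa$.

Let $\underline\Phi\le\Phi$ be obtained by replacing each hinge with the affine function in braces in (4.2), with the $\pi_{e1}$ fixed at their values at time $n$. By (4.1), $\xi^n$ minimizes $\underline\Phi$. By (4.2) and Lemma 2,
$$
\Phi(\xi^n)\le\underline\Phi(\xi^n)+C_1N\mu_n\le\min\Phi+C_1N\mu_n,\tag{4.6}
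$$
where $C_1$ does not depend on $C_0$. Hence
$$\mathcal E_{n+1}\le(1-1/\kappa)\mathcal E_n+C_1N\mu_n.$$
Also $\mathcal E_0\le\sup_v\{f^Tv+2\sum_iL_i|v_i|-\frac12\|v\|_A^2\}\lesssim\Delta$. By induction $\mathcal E_n\le C_2N\mu_n$, with a constant $C_2\ge2\kappa C_1$ independent of $C_0$.

*Cost.* On $[n,n+1]$ we have $\|\dot v\|_A^2\le4(\mathcal E_n+\mathcal E_{n+1})\lesssim N\mu$. Moreover $Z^T\dot b=\Pi^TA\dot v$, so $\|Z^T\dot b\|_{T^{-1}}\le\|\dot v\|_A$ by Theorem 1(i). Finally, $|\dot\mu|\le\mu$ because $\vartheta\ge1/2$. These bounds use only the solutions up to time $n$. So (4.3) holds inductively with a fixed $C_0$. By Proposition 2, reaching time $n$ costs $O(N(n+1))$ operations and $O(n)$ products with $A$.

*The multiplier.* At time $n$ put $\lambda_i=\sum_{\ell\text{ over }i}q_\ell$. We have $\underline\Phi(0)=\underline\Phi(\xi^n)+\frac12\|\xi^n\|_T^2$ and $\underline\Phi(0)\le F(v^n)$. Together with (4.6) and $\Phi\ge F(v^*)$, these give
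$$\|\xi^n\|^2_T\lesssim N\mu_n,\qquad\underline\Phi(0)\ge F(v^*)-C_1N\mu_n.$$
Testing the second line of (4.1) with the vectors $\xi^v$ gives $\|r^n+\lambda\|^2_{A^{-1}}\le\kappa\|\xi^n\|_T^2$.

Let $P=\sum_e(a_e\pi_{e1}+\frac12\gamma_e\pi_{e1}^2)$. The definition of a hinge shows that $\sum_ig_i(v_i)\ge\lambda^Tv-P$ for all $v$, so $\sum_ig_i^*(\lambda_i)\le P$. Therefore
$$
-F^\sharp(\lambda)\ge\min_v\{F_0(v)+\lambda^Tv-P\}=\underline\Phi(0)-\tfrac12\|r^n+\lambda\|_{A^{-1}}^2\ge F(v^*)-CN\mu_n .
$$
Thus $\Gamma(v^n,\lambda)\lesssim\vartheta^n\Delta$, and $n=O(\log(1/\varepsilon))$ suffices.

*Proof of (b).* Put $\mathcal K=\Lambda_+/\Lambda_-\lesssim N^{2s/d}$. A *proximal step* from $v$ computes
$$
v^+=\arg\min_{v'}\Big\{(Av-f)^Tv'+\tfrac12\Lambda_+|v'-v|^2+\sum_ig_i(v_i')\Big\},\qquad\lambda^+=f-Av-\Lambda_+(v^+-v).
$$
It costs $O(N)$ operations and one product with $A$, and $\lambda_i^+\in\partial g_i(v_i^+)$. The map $v\mapsto v^+$ is nonexpansive and fixes $v^*$. So the residual $r=Av^+-f+\lambda^+=(A-\Lambda_+I)(v^+-v)$ satisfies
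$$
\|r\|_{A^{-1}}^2\le|r|^2/\Lambda_-\le4\mathcal K^2\|v-v^*\|_A^2.\tag{4.7}
$$
We also have $r=A(v^+-v^*)+(\lambda^+-\lambda^*)$. Since subdifferentials are monotone,
$$
\|v^+-v^*\|_A^2+\|\lambda^+-\lambda^*\|_{A^{-1}}^2\le\|r\|_{A^{-1}}^2.\tag{4.8}
$$

Take one step from $v^0$, and stop if $r=0$. Otherwise (4.8) gives $|\lambda^+-\lambda^*|\le L:=\mathcal K^{1/2}|r|$. Define
$$\tilde g_i(t)=\min_{t'}\big\{g_i(v_i^++t')-\lambda_i^+t'+L|t-t'|\big\}.$$
These functions are convex and $L$-Lipschitz. They have at most $n_*+2$ pieces, and each is computed in $O(1)$ operations. Since $|\lambda_i^*-\lambda_i^+|\le L$, we have $\lambda_i^*-\lambda_i^+\in\partial\tilde g_i(v_i^*-v_i^+)$. Hence $v^*-v^+$ minimizes
$$\tfrac12\tilde v^TA\tilde v+r^T\tilde v+\sum_i\tilde g_i(\tilde v_i).$$
Apply (a) to this problem with accuracy $\varepsilon'$ and
$$\Delta=|r|^2/\Lambda_-+h^{-d}NL^2\lesssim N\mathcal K^3\|v^0-v^*\|_A^2 .$$
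The output $\tilde v$ satisfies $\|v^++\tilde v-v^*\|_A^2\le2\varepsilon'\Delta$. Finish with one proximal step from $v^++\tilde v$ for the original problem. By (4.7) and (4.8), the claim follows when $\varepsilon'$ is a small constant multiple of $\varepsilon^2/(N\mathcal K^5)$. ∎

## 5. Examples

**Corollary 1 (optimal control).** *Under the assumptions of Section 2, let $0<\varepsilon\le1/2$. In either setting (C) or (S), a feasible control with*
$$J\le(1+\varepsilon)\min J$$
*is computed in $O(N\log(N/\varepsilon))$ operations.*

*In setting (C) with finite bounds, once the tree is built, $O(N\log(1/\varepsilon))$ operations give a feasible control with*
$$J-\min J\le\varepsilon\big(\|y_d\|_M^2+\|z\|_M^2+\|u^-\|_M^2+\|u^+\|_M^2\big).$$
*The constants depend only on $\Omega$, $\mathcal L$ and the regularity of the mesh.*

*Proof.* By Proposition 1(a), the matrix $A$ is of order $4$. A product with $A$ costs $O(N)$ because $M$ is diagonal. By (2.1), Theorem 2(b) gives $\Gamma\le\frac12\varepsilon^2\|v^0-v^*\|_A^2$, and its output is primal and dual feasible.

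For (C), take $v^0=0$ and $u=M^{-1}\lambda$. The quantity $\frac12\|v^*\|_A^2=\frac12\|f-\lambda^*\|_{A^{-1}}^2$ is the optimal tracking term, so it is at most $\min J$.

For (S), let $v^0$ be the projection of $y_d$ onto the box, and take $u=M^{-1}Kv-z$. Then
$$\alpha\|v^0-v^*\|_A^2\lesssim h^{-4}\|y_d-v^*\|_M^2\le2h^{-4}\min J.$$
It suffices to run the algorithm with a small multiple of $h^2\varepsilon$ in place of $\varepsilon$.

For the last assertion, $g_i$ is Lipschitz with $L_i=M_{ii}\max(|u_i^-|,|u_i^+|)$, and $\|f\|_{A^{-1}}\lesssim\|y_d\|_M+\|z\|_M$. Apply Theorem 2(a). ∎

Setting (C) includes bang-bang controls ($\alpha=0$) and sparse controls ($\beta>0$). It also includes control on an arbitrary set of nodes, by taking $u_i^\pm=0$ elsewhere.

**Corollary 2 (obstacle problems).** *Let $A$ be as in Proposition 1(b), or as in Proposition 1(c) with $\mathfrak f$ a trigonometric polynomial of fixed degree. Minimize $\frac12v^TAv-f^Tv$ over any nonempty box. From any $v^0$, and for $0<\varepsilon\le1/2$, a feasible $v$ with $\|v-v^*\|_A\le\varepsilon\|v^0-v^*\|_A$ is computed in $O(N\log(N/\varepsilon))$ operations.*

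*Proof.* Apply Theorem 2(b) with indicator functions $g_i$. Products with $A$ cost $O(N)$. ∎

This covers the membrane obstacle problem on quasi-uniform meshes in two and three dimensions. With $\mathfrak f=(4-2\cos\theta_1-2\cos\theta_2)^2$ it covers a finite difference clamped plate. For the other symbols of Proposition 1(c), such as fractional ones, products by FFT multiply the bound by $\log N$.

## 6. Conclusions and future developments

For matrices of positive order in the sense of Definition 1, admissible pointwise terms do not increase the cost of an accurate solution beyond the order attained by a linear multigrid iteration. For the control problems of Section 2 this holds uniformly in the regularization parameter and the bounds, and it counts the whole nonlinear solve.

Several questions remain open.

- Theorem 2(b) has an initial cost $O(N\log N)$. We do not know how to remove it by a warm start, as nested iteration does for linear problems.
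- The analysis does not cover simultaneous control and state bounds, graded meshes, or control on nonconvex domains. Its constants depend on the size of the convection.
- We have not studied rounding errors. A practical version would need much smaller constants than those of Section 3.
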